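# The Value of Knowing the Logging Policy: Trading Logged Data for Computation in Online Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who holds a log of past decisions and a correct outcome model may ask: *is the policy that produced the log still needed?* We answer this question for contextual bandits with $K$ actions, $T$ online rounds, $N$ logged items, and an arbitrary finite outcome class $\mathcal F$ that is accessed by regression. No overlap is assumed.

If the logging policy $\mu$ is known, $O(\log T)$ regressions give regret $O(\sqrt{K_\mu(N)\,T\log|\mathcal F|})$, where $K_\mu(N)\le K$ is an explicit effective number of actions. After a burn-in, this is minimax optimal up to a constant for every $\mu$. If $\mu$ is unknown, $Q$ regressions give the same bound with $N$ replaced by $N\min\{1,\log Q/\log|\mathcal F|\}$, for every $Q$ above a fixed polynomial.

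Our main theorem shows that this loss is unavoidable, up to one logarithmic factor in the regret, even with exact minimization of arbitrary convex losses. In particular, there are logs that divide the regret by $\sqrt K$ when $\mu$ is known, and are essentially useless to every regression-efficient learner when it is not.

## 1 Introduction

Online services rarely start learning from nothing, because an earlier system has usually left a log. Ye, Lin, Xie and Lui [1] proposed to exploit it by pairing an *offline evaluator* with an online bandit algorithm. Some of their evaluators use propensity scores, and others use supervised regression alone. They compared the two kinds experimentally. Their contextual regret bounds show a benefit from the log only for linear outcomes. This leaves open how much a log is worth for a general outcome model, and whether regression alone can collect that value.

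**Example 1.** A service chooses one of $K$ advertisement placements for each of $T$ new users. Its previous system served $N=KT$ users. For each user it blocked one placement, by a rule that depends on the user, and chose uniformly among the others. The click probabilities belong to a class $\mathcal F$ with $\ln|\mathcal F|\le L$. Take $L=K^2$ and $T=K^3$, with $K$ large.

There are three natural strategies.

**Use the logging policy.** If the blocking rule is known, only the blocked placement needs exploration. The problem has one uncertain action per user instead of $K$.

**Search the class.** If the rule has been lost, one can list all models that fit the log and explore where they disagree. This takes time exponential in $L$.

**Refit a regression.** One can fit the class many times, with any weights, resampling, perturbed labels or convex loss, and explore according to the fits.

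Without a log, the third strategy is optimal [2, 3]. Table 1 shows that with a log it can miss almost the whole benefit.

**Table 1. Worst-case regret in Example 1.**

| Information | Calls to the fitting oracle | Regret |
|---|---|---|
| No log | $O(\log T)$ | $O(\sqrt{KTL})$ |
| Log and logging policy | $O(\log T)$ | $O(\sqrt{TL})$ |
| Log only | $e^{L}$ | $O(\sqrt{TL})$ |
| Log only | at most $e^{\sqrt L}$ | $\Omega(\sqrt{KTL}/\log K)$, for every algorithm |

We make three contributions.

- **The value of every log.** We determine the minimax regret over outcome classes of a given size, up to a constant, for every known logging policy. A few least-squares fits attain it (Theorems 2 and 3).
- **Surrogate propensity scores.** Without the logging policy, we build a substitute by fitting the outcome class to random feedback. With $Q$ fits, every log retains the value of a fraction $\min\{1,\ln Q/L\}$ of its items (Theorem 4).
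- **A matching computational lower bound.** No algorithm based on convex loss minimization can guarantee more, apart from one logarithmic factor in the regret (Theorem 5). So the logging policy is not needed for the minimax rate, but for an efficient learner it is worth a factor of about $\log|\mathcal F|$ in logged data.

## 2 Model & Problem Formulation

Throughout, $K\ge2$ and $N,T\ge1$. The letters $c,C$ denote positive absolute constants that may change between statements. We write $\operatorname{rms}(U)=(\mathbb EU^2)^{1/2}$.

### 2.1 Model of Logged Data

The log $\mathcal D=\{(x_i,a_i,y_i)\}_{i=1}^N$ has independent items. The context $x_i$ has law $P$ on a space $\mathcal X$, and $a_i\sim\mu(\cdot|x_i)$ lies in $[K]$. The *logging policy* $\mu$ is arbitrary, and its propensity scores may be zero.

**Assumption 1 (Ignorability).** Given the context $x$, the action $a$ and the past, an outcome lies in $[0,1]$ and has mean $f^*(x,a)$, both in the log and online.

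**Assumption 2 (Correct outcome model).** The function $f^*$ belongs to a finite class $\mathcal F$ of $[0,1]$-valued functions. A number $L\ge\max\{1,\ln|\mathcal F|\}$ is known.

For a function $g$ and weights $w\ge0$ on $\mathcal X\times[K]$, define
$$\|g\|_w^2=\mathbb E_{x\sim P}\sum_a w(x,a)g(x,a)^2,\qquad \|g\|_{\mathcal D}^2=\sum_{i=1}^N g(x_i,a_i)^2 .$$

### 2.2 Model of Online Decision Environment

In round $t\le T$ the learner sees a fresh context $x_t\sim P$, chooses $a_t$, and observes its outcome. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_a f^*(x_t,a)-f^*(x_t,a_t)\Big).$$
As in [1], the learner can also draw *virtual contexts* from $P$. These come without outcomes.

### 2.3 Online Decision Problems

The learner knows $K,N,T,L$ and accesses $\mathcal F$ only through the following oracle.

**Definition 1 (Fitting oracle).** A call consists of finitely many triples $(x_j,a_j,\psi_j)$, where each $\psi_j:[0,1]\to\mathbb R$ is convex. The oracle returns an $f\in\mathcal F$ minimizing $\sum_j\psi_j(f(x_j,a_j))$. Ties are broken by a fixed order of $\mathcal F$. The learner can evaluate the returned function anywhere.

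Our algorithms use only weighted least squares, with nonnegative weights and real labels. Our computational lower bound allows every call in Definition 1. We study two problems: in the first the learner can evaluate $\mu(\cdot|x)$ at any context, and in the second it cannot.

**Definition 2 (Effective number of actions).** For $v\in\mathbb R_+^K$, weights $w$, and $n\ge0$, let
$$\kappa(v)=\max_{\emptyset\ne S\subseteq[K]}\frac{T|S|}{T+\sum_{a\in S}v_a},\qquad \bar\kappa(w)=\mathbb E_x\,\kappa(w(x,\cdot)),\qquad K_\mu(n)=\bar\kappa(n\mu).$$

If action $a$ already has $v_a$ samples, then $T/\kappa(v)$ is the largest sample count that $T$ more samples can guarantee to all actions. The maximum is found by sorting $v$.

We have $K_\mu(0)=K$. Uniform logging gives $K_\mu(n)=KT/(T+n)$. Call $\mu$ a *leave-one-out policy* if each $\mu(\cdot|x)$ is uniform on $K-1$ actions, as in Example 1. For such a policy the best set of size $j$ contains the omitted action, and its value is monotone in $j$. Hence
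$$K_\mu(n)=\max\Big\{1,\frac{KT}{T+n}\Big\}.\tag{1}$$

## 3 General Algorithmic Framework

### 3.1 Algorithmic Framework

We keep the division of [1] into an offline evaluator and an online learner, but we change what passes between them. Our evaluator returns *coverage weights* $w:\mathcal X\times[K]\to[0,N]$, which say how much exploration the log has already supplied. The online learner subtracts them from the exploration prescribed by inverse gap weighting [2, 3, 4].

> **Algorithm 1: General framework**
>
> 1. Let $f_1$ be the least-squares fit on $\mathcal D$.
> 2. Obtain $w$ from the offline evaluator.
> 3. Let $\hat\kappa$ be the average of $\kappa(w(x,\cdot))$ over $4K(N+1)$ fresh virtual contexts.
> 4. For $k=1,2,\dots$, until $T$ rounds have been played:
>    - Set $t_k=2^{k-1}$, $\eta_k=\sqrt{\hat\kappa/(Lt_k)}$ and $d_k(x,a)=\max_{a'}f_k(x,a')-f_k(x,a)$.
>    - For $t_k$ rounds, play
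>    $$q_k(a|x)=\frac1{t_k}\Big[\frac1{\lambda_k(x)+\eta_kd_k(x,a)}-w(x,a)\Big]_+,$$
>    where $\lambda_k(x)>0$ makes the probabilities sum to one.
>    - Let $f_{k+1}$ be the least-squares fit on $\mathcal D$ together with these $t_k$ items.

The normalizer exists because the sum is continuous in $\lambda$, diverges as $\lambda\downarrow0$, and tends to zero as $\lambda\to\infty$.

### 3.2 Regret Analysis Framework

An evaluator must not claim too much coverage. We measure its excess by the *slack*
$$\operatorname{sl}(w)=\max_{f\in\mathcal F}\Big(\|f-f_1\|_w^2-2\|f-f_1\|_{\mathcal D}^2\Big)\ \ge 0 .$$

**Theorem 1 (General upper bound).** *For any offline evaluator, possibly randomized, Algorithm 1 satisfies*
$$R(T)\le C\Big(1+\frac{\operatorname{rms}(\operatorname{sl}(w))}{L}\Big)\sqrt{\mathbb E[\bar\kappa(w)]\;TL}.$$

Theorem 1 reduces the online problem to an offline one: make $\bar\kappa(w)$ small while keeping the slack of order $L$. The weights need not approximate the true propensity scores. All proofs are in the Appendix.

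## 4 Case Study I: Known Logging Policy

When $\mu$ is known, the evaluator simply returns $w=N\mu$.

**Theorem 2 (Known logging policy).** *For every $P$, $\mu$ and $\mathcal F$, Algorithm 1 with $w=N\mu$ makes at most $\log_2T+2$ oracle calls and has*
$$R(T)\le C\sqrt{K_\mu(N)\,TL}.$$

Thus the log replaces $K$ by $K_\mu(N)$ in the usual bound. Since $K_\mu(N)$ is an average over contexts, a small group of poorly covered users has only a small effect on it. The next theorem shows that the bound cannot be improved for any $\mu$.

**Theorem 3 (Lower bound for every logging policy).** *Let $P$ be atomless and let $\mu$ be arbitrary. Suppose $L\ge4\ln(4K)$ and*
$$K_\mu(N)\,T\ge L\,\sup_x\kappa(N\mu(\cdot|x))^2 .$$
*There is a class $\mathcal F$ with $\ln|\mathcal F|\le L$ such that every algorithm, even one that knows $P$, $\mu$ and $\mathcal F$, has*
$$R(T)\ge\tfrac1{64}\sqrt{K_\mu(N)\,TL}$$
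*for some $f^*\in\mathcal F$.*

The second hypothesis is a burn-in condition. If $\kappa(N\mu(\cdot|x))$ does not depend on $x$, it follows from $T\ge KL$.

## 5 Case Study II: Unknown Logging Policy

For a budget of $Q$ oracle calls, define the *usable size* of the log as
$$N_Q=N\min\Big\{1,\frac{\ln Q}{L}\Big\}.$$

### 5.1 Surrogate Propensity Scores from Random Feedback

To check candidate weights, we must look for a model that is close to $f_1$ on the log but far from it under $w$. This involves maximizing a square, which the oracle cannot do. Instead we attach random feedback to virtual contexts and refit. If the fit follows the noise while barely moving on the log, we have found coverage that the log does not supply.

Set
$$B=\lfloor Q^{1/10}\rfloor,\qquad M=B^5,\qquad \rho=18\Big(14+\frac L{\ln B}\Big),\qquad h=\frac N{KB^3}.$$
Let $\Pi$ clip each coordinate to $[0,N]$, and let $\nabla\kappa$ be a fixed measurable choice of subgradient, obtained from a maximizing set in Definition 2.

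> **Offline Evaluator: Random-feedback probing**
>
> Start from $w_1=0$. For $j=1,\dots,B^6$:
>
> 1. Draw virtual contexts $\tilde x_1,\dots,\tilde x_M$. Write $\|g\|_j^2=\frac1M\sum_{i,a}w_j(\tilde x_i,a)g(\tilde x_i,a)^2$.
> 2. For each power of two $\beta\in[1,B]$, repeat the following *probe* $B^2$ times. Draw independent standard Gaussians $\xi_{ia}$, and put
> $$X(g)=\sum_{i,a}\xi_{ia}\sqrt{w_j(\tilde x_i,a)/M}\;g(\tilde x_i,a),\qquad\alpha=3\beta/\sqrt{\ln B}.$$
> Find $g\in\mathcal F-f_1$ minimizing $\|g\|_j^2+2\|g\|_{\mathcal D}^2-\alpha X(g)$.
> 3. Among the answers and $g=0$, let $g_j$ maximize $V_j(g)=\rho\|g\|_j^2-2\|g\|_{\mathcal D}^2$.
> 4. If $V_j(g_j)>2L$, *reject* $w_j$ and set $w_{j+1}(x,\cdot)=\Pi\big(w_j(x,\cdot)-h\,g_j(x,\cdot)^2\big)$.
> 5. Otherwise *accept* $w_j$ and set $w_{j+1}(x,\cdot)=\Pi\big(w_j(x,\cdot)-h\nabla\kappa(w_j(x,\cdot))\big)$.
>
> Return the average $w$ of the accepted iterates, or $w=0$ if there are none.

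Each probe is one least-squares call. A logged pair has weight $2$ and label $f_1(x_i,a_i)$. A virtual pair with $w_j>0$ has weight $w_j/M$ and label $f_1+\frac\alpha2\xi_{ia}\sqrt{M/w_j}$. To evaluate $w$ at a new context, we repeat the stored updates at that context.

**Theorem 4 (Unknown logging policy).** *Let $Q\ge(2000\,KNTL)^{10}$. Algorithm 1 with random-feedback probing uses no information about $\mu$ beyond the log, and makes at most $Q$ oracle calls. For every $P$, $\mu$ and $\mathcal F$,*
$$R(T)\le C\sqrt{K_\mu(N_Q)\,TL}.$$

The remaining work is polynomial in $Q$, counting samples, evaluations and scalar normalizations as unit operations. We have not optimized the exponents. A polynomial budget loses at most a factor $L$ in the size of the log. A budget $Q\ge e^L$ recovers Theorem 2.

### 5.2 The Loss Is Unavoidable

Let $\Lambda=\ln(K(N+T))$. The following is our main result.

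**Theorem 5 (Computational lower bound).** *Suppose $Q\ge2$, $L\ge C\Lambda\ln Q$ and $T\ge KL$. Let $P$ be uniform on $(N+T)^2$ contexts. Consider any randomized algorithm that knows $P$, is not given $\mu$, and makes at most $Q$ calls to the fitting oracle. There are an ordered class $\mathcal F$ with $\ln|\mathcal F|\le L$, a model $f^*\in\mathcal F$ and a leave-one-out logging policy for which*
$$R(T)\ge\frac c\Lambda\;T\sqrt{\frac{KL}{T+N_Q}} .$$
*The calls may be adaptive and of any size, and computation outside the oracle is unrestricted.*

Theorems 4 and 5, together with (1), determine the tradeoff.

**Corollary 1.** *Assume the hypotheses of both theorems, and let $N_Q\le(K-1)T$. Over classes with $\ln|\mathcal F|\le L$ and unknown leave-one-out policies, the minimax regret with $Q$ calls is, up to a factor $O(\Lambda)$,*
$$T\sqrt{\frac{KL}{T+N\ln Q/L}} .$$

If $N_Q>(K-1)T$, then $K_\mu(N_Q)=K_\mu(N)=1$ and the gap between Theorems 2 and 4 has closed. In Example 1, the budget $Q=e^{\sqrt L}$ gives $N_Q=T$, which proves the last row of Table 1.

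**Idea of the proof.** The true model is large only at the blocked actions. We hide it among public *decoys*, which are small almost everywhere but rich enough to correlate with any given vector. We show that for any convex loss the learner can construct, some decoy very probably fits at least as well as the truth.

The difficulty is that real online outcomes are correlated with the truth. To cancel this advantage, we give the true model rare large spikes. A decoy can copy the spikes that reduce the loss and omit those that increase it.

### 5.3 Scope of the Lower Bound

**Recorded propensity scores do not suffice.** Every logged action in the construction has propensity $1/(K-1)$. The bound therefore holds when each item carries its own score, as inverse propensity weighting requires. Theorem 2 uses more than this: it evaluates $\mu$ at new users.

**Online regression does not suffice.** Consider an online square-loss oracle with labels in $[0,1]$. Let it run exponential weights over the decoys until $f^*$ first has smaller cumulative loss than all of them, and then restart over $\mathcal F$. Its regret against $\mathcal F$ is $O(L)$ on every sequence. Before the restart its answers depend only on its inputs, and each update tests one convex loss. The proof of Theorem 5 thus applies with each update counted as a call.

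**Convexity matters.** If negative weights were allowed, one call would maximize $\|g\|_j^2-2\|g\|_{\mathcal D}^2$. The proof of Theorem 4 would then work with $\rho=1$, and no data would be lost.

**Additional structure can help.** Theorem 5 concerns general reductions to fitting. It does not restrict algorithms that exploit a particular class, such as a linear one, or that have a learnable model of $\mu$.

## 6 Related Works

**Bandits with logged data.** Warm-started bandits were studied in [5], and general ways of replaying a log in [1, 6]. Without contexts, Cheung and Lyu [7] and Sentenac et al. [8] give minimax bounds governed by the same leveling of sample counts that underlies Definition 2. Vijayan et al. [9] use an effective dimension and an offset experimental design for linear bandits.

For general function classes, the closest work is by Tan and Xu [10]. They warm-start an optimistic algorithm and bound its regret through the best division of state–action pairs into an offline and an online part. Their algorithm needs neither overlap nor the logging policy, so the statistical possibility of benefiting from such a log is already known. It maximizes an optimal value over a confidence set, and Theorem 5 shows that its benefit cannot in general be reproduced by polynomially many convex fits. The hybrid algorithms of [11, 12] assume that the log covers a good policy. We know of no earlier matching bounds for general classes under every logging policy, and of no earlier tradeoff between the size of a log and the oracle calls needed to explore with it.

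**Reductions to regression.** Inverse gap weighting is due to Abe and Long [4]. Foster and Rakhlin [2] and Simchi-Levi and Xu [3] turned it into optimal reductions, and our proof of Theorem 1 adapts the induction in [3]. Qin and Zhang [13] extend that approach and note that coverage relative to a function class can be hard to compute. Evaluating an iterative rule afresh at each context appears in [14, 15]. The classical lower bound without a log is in [16].

Oracle lower bounds are known for adversarial online learning [17] and for multi-step reinforcement learning [18, 19]. Ours holds for one-step, stochastic, correctly specified problems, where regression is sufficient for optimality until a log is added.

**Propensity scores and tools.** Robins and Ritov [20] showed that propensity scores can be statistically necessary when the outcome model is unrestricted. Our separation is computational and holds with a correct finite model.

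Random-feedback probing borrows the idea of approximating a diameter by random linear optimization. Brieden et al. [21] showed that the best polynomial-query ratio for that problem in dimension $d$ is of order $\sqrt{d/\log d}$, which is the geometric counterpart of our factor $L/\ln Q$. We also use Polyak's switching subgradient method [22], the analysis of projected gradient descent in [23], and an elementary form of the moment bound for random signs in [24].

## 7 Conclusions

A log replaces the number of actions by $K_\mu(N)$ in the minimax regret. If the logging policy is available, a few regressions collect this benefit. If it is lost, a learner with $Q$ regressions can guarantee the value of about $N\log Q/\log|\mathcal F|$ items, and essentially no more. This is a reason to archive the policy with its log, even when the outcome model is trusted.

The results are theoretical, and the probing evaluator is not practical as stated. It remains open whether the factor $\Lambda$ in Theorem 5 can be removed, and whether Theorem 4 holds without virtual contexts.

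## Appendix: Proofs

### A.1 Preliminary Lemmas

**Lemma 1.**

*(a) The function $\kappa$ is convex and nonincreasing, and $\|\nabla\kappa\|_2\le K^{3/2}$. Moreover $1/(1+\min_av_a)\le\kappa(v)\le K$, and $\kappa(v/y)\le y\kappa(v)$ for $y\ge1$.*

*(b) If $m\in\mathbb R_+^K$ and $\sum_am_a\le T$, then $\sum_{a:m_a>0}\frac{m_a}{m_a+v_a}\le2\kappa(v)$.*

**Proof.** The lower bound in (a) comes from singletons. The other claims in (a) hold for each function in the maximum.

For (b), put $\tau=T/\kappa(v)$. Every $S$ satisfies $\tau|S|-\sum_{a\in S}v_a\le T$, so $\sum_a(\tau-v_a)_+\le T$. If $m_a+v_a\ge\tau$, the $a$-th term is at most $m_a/\tau$. Otherwise it equals $1-v_a/(m_a+v_a)\le(1-v_a/\tau)_+$. The sum is therefore at most $2T/\tau$. ∎

Write $e_k=f_k-f^*$ and $m_k=t_kq_k$, with $m_0=0$. Define
$$Y=\max_{f,f'\in\mathcal F}\Big(\|f-f'\|_{N\mu}^2-2\|f-f'\|_{\mathcal D}^2\Big)\ge0 .$$

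**Lemma 2.** *For each fit $f_k$ used by Algorithm 1, $\operatorname{rms}(\|e_k\|_{\mathcal D}^2+\|e_k\|_{m_{k-1}}^2)\le8L$. Also $\operatorname{rms}(Y)\le7L$.*

**Proof.** If $U\ge0$ and $\mathbb Ee^U\le e^A$, then $\mathbb P(U>A+u)\le e^{-u}$, and so $\operatorname{rms}(U)\le A+\sqrt2$.

Fix $f$ and let $g=f-f^*$. Its excess square loss on one item is $\delta=g^2-2g(y-f^*)$. Hoeffding's lemma gives $\mathbb E[e^{-\delta}\mid x,a]\le e^{-g^2/2}$. Since $g^2\le1$, we also have $\mathbb Ee^{-g^2/2}\le e^{-\mathbb Eg^2/3}$. Apply the first bound to logged items, and both bounds to the items of epoch $k-1$ conditionally on its past. This gives
$$\mathbb E\exp\Big(-\sum\delta+\tfrac13\|g\|_{\mathcal D}^2+\tfrac13\|g\|_{m_{k-1}}^2\Big)\le1 .$$
Sum over $f\in\mathcal F$. Since $\sum\delta\le0$ for $f=f_k$, the first claim follows with the bound $3(L+\sqrt2)$.

For a fixed difference $g=f-f'$, the inequality $\mathbb Ee^{-g^2}\le e^{-\mathbb Eg^2/2}$ gives $\mathbb E\exp(\frac12\|g\|_{N\mu}^2-\|g\|_{\mathcal D}^2)\le1$. Hence $\mathbb Ee^{Y/2}\le e^{2L}$, which proves the second claim. ∎

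### A.2 Regret Upper Bounds (Theorems 1 and 2)

**Proof of Theorem 1.** For a randomized policy $\pi$, let $\mathbb E_\pi$ average over $x\sim P$ and $a\sim\pi(\cdot|x)$. Let $\operatorname{Reg}(\pi)$ be its true one-round regret, and let $D_k(\pi)=\mathbb E_\pi d_k$ be its estimated regret. Put
$$\bar\kappa=\bar\kappa(w),\qquad\zeta=\bar\kappa/\hat\kappa,\qquad\varepsilon_k=L\eta_k,\qquad Z_k=\|e_k\|_{m_{k-1}+w}^2 .$$

**Step 1: exploration and estimation.** By construction, $1/(m_k+w)\le\lambda_k+\eta_kd_k$, with equality where $m_k>0$. Every epoch that starts has $t_k\le T$. Lemma 1(b) therefore gives $\sum_am_k(\lambda_k+\eta_kd_k)\le2\kappa(w(x,\cdot))$ at each $x$. Averaging over $x$ and dividing by $t_k\eta_k=\hat\kappa/\varepsilon_k$, we get
$$\mathbb E_x\lambda_k/\eta_k+D_k(q_k)\le2\zeta\varepsilon_k.\tag{2}$$
The arithmetic–geometric mean inequality gives, pointwise,
$$|e_{k+1}|\le\frac1{8\eta_k(m_k+w)}+2\eta_k(m_k+w)e_{k+1}^2 .$$
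Consequently every $\pi$ satisfies
$$\mathbb E_\pi|e_{k+1}|\le\tfrac18D_k(\pi)+u_k,\qquad u_k=\varepsilon_k\big(\zeta/4+2Z_{k+1}/L\big).\tag{3}$$

**Step 2: induction over epochs.** Let $b_1=2\mathbb E_x\max_a|e_1(x,a)|$ and $b_{k+1}=b_k/4+2u_k$. We claim that for all $\pi$,
$$D_k(\pi)\le2\operatorname{Reg}(\pi)+b_k,\qquad\operatorname{Reg}(\pi)\le2\big(D_k(\pi)+b_k\big).\tag{4}$$
This holds for $k=1$ because $|D_1-\operatorname{Reg}|\le b_1$. If it holds for $k$, then (3) gives $\mathbb E_\pi|e_{k+1}|\le\operatorname{Reg}(\pi)/4+b_{k+1}/2$. Let $\pi'$ be greedy for $f_{k+1}$ and let $\pi^*$ be optimal. Then
$$D_{k+1}(\pi)\le\operatorname{Reg}(\pi)-\operatorname{Reg}(\pi')+\mathbb E_\pi|e_{k+1}|+\mathbb E_{\pi'}|e_{k+1}|\le\tfrac54\operatorname{Reg}(\pi)+b_{k+1},$$
$$\operatorname{Reg}(\pi)\le D_{k+1}(\pi)+\mathbb E_\pi|e_{k+1}|+\mathbb E_{\pi^*}|e_{k+1}|\le D_{k+1}(\pi)+\tfrac14\operatorname{Reg}(\pi)+b_{k+1}.$$
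These imply (4) for $k+1$.

**Step 3: summation.** Let $J$ be the last epoch. Since $t_{k+1}b_{k+1}=t_kb_k/2+4t_ku_k$, we have $\sum_{k\le J}t_kb_k\le2b_1+8\sum_{k<J}t_ku_k$. With (2) and (4), this gives
$$R(T)\le C\,\mathbb E\Big[b_1+\sum_{k\le J}\sqrt{Lt_k}\;\sqrt{\hat\kappa}\,\big(\zeta+Z_k/L\big)\Big].\tag{5}$$
We bound the three kinds of terms. Let $A=1+\operatorname{rms}(\operatorname{sl}(w))/L$.

First, applying the definition of slack to $f_k$ and $f^*$ gives
$$\|e_k\|_w^2\le4\operatorname{sl}(w)+8\|e_k\|_{\mathcal D}^2+12\|e_1\|_{\mathcal D}^2 .$$
By Lemma 2, $\operatorname{rms}(Z_k)\le CAL$. Since $\mathbb E\hat\kappa=\mathbb E\bar\kappa$, Cauchy–Schwarz gives $\mathbb E[\sqrt{\hat\kappa}Z_k/L]\le CA\sqrt{\mathbb E\bar\kappa}$.

Second, given $w$, each summand of $\hat\kappa$ has variance at most $K\bar\kappa$ and is at least $1/(N+1)$. Chebyshev's inequality gives $\mathbb P(\hat\kappa<\bar\kappa/2\mid w)\le1/((N+1)\bar\kappa)$. Thus $\mathbb E[1/\hat\kappa\mid w]\le3/\bar\kappa$, and $\mathbb E[\zeta\sqrt{\hat\kappa}]\le\sqrt{3\mathbb E\bar\kappa}$.

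Third, by Lemma 1(a) and $|e_1|\le1$, at each $x$ we have $\max_ae_1^2\le\kappa(w(x,\cdot))(1+\sum_awe_1^2)$. Hence $b_1\le2\sqrt{\bar\kappa(1+Z_1)}$ and $\mathbb Eb_1\le CA\sqrt{L\,\mathbb E\bar\kappa}$.

Insert these bounds in (5) and use $\sum_{k\le J}\sqrt{t_k}\le4\sqrt T$. ∎

**Proof of Theorem 2.** We have $\operatorname{sl}(N\mu)\le Y$. Apply Lemma 2 and Theorem 1. ∎

### A.3 Lower Bound for Every Logging Policy (Theorem 3)

We use the theorem of Dvoretzky, Wald and Wolfowitz [25]. Let $\nu_1,\dots,\nu_p$ be finite atomless measures, and let $\varphi_1,\dots,\varphi_D\ge0$ be measurable functions that sum to one. Then there is a measurable partition $(\mathcal X_d)_{d\le D}$ with $\nu_i(\mathcal X_d)=\int\varphi_d\,d\nu_i$ for all $i,d$. In particular, under an atomless $P$, a randomized rule with finitely many values can be made deterministic while preserving the expectations of finitely many bounded functions of the context and the value.

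**Step 1: the class.** Write $\kappa_x=\kappa(N\mu(\cdot|x))$, and let $S_x$ attain the maximum in Definition 2. Put $\Delta(x)=\frac{\kappa_x}8\sqrt{L/(K_\mu(N)T)}$. By hypothesis $\Delta\le1/8$. Also
$$\mathbb E_x\Big[\Delta^2\,\frac{T+N\mu(S_x|x)}{|S_x|}\Big]=\mathbb E_x\Big[\frac{T\Delta^2}{\kappa_x}\Big]=\frac L{64},\qquad T\,\mathbb E_x\Delta^2\le\frac{KL}{64}.\tag{6}$$
For $\theta=1,\dots,\lfloor e^L\rfloor$, we choose an action $\pi_\theta(x)\in S_x$ and a sign $\sigma_\theta(x)$, and define
$$v_\theta=\sigma_\theta(x)\mathbf 1\{a=\pi_\theta(x)\},\qquad u_\theta=\mathbf 1\{a=\pi_\theta(x)\}-\frac{\mathbf 1\{a\in S_x\}}{|S_x|},\qquad g_\theta=\Delta v_\theta .$$
If all choices are independent and uniform, the following identities hold in expectation. By [25], there are deterministic choices for which they hold exactly.

- The $v_\theta$ are orthogonal for the norm $\|\cdot\|_\Delta$, with $\|v_\theta\|_\Delta^2=\mathbb E_x\Delta$.
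- The $u_\theta$ are orthogonal for the norm $\|\cdot\|_{\Delta^2}$, with $\|u_\theta\|_{\Delta^2}^2=\mathbb E_x[\Delta^2(1-1/|S_x|)]$.
- $\|g_\theta\|_{N\mu}^2=\mathbb E_x[\Delta^2N\mu(S_x|x)/|S_x|]$ and $\mathbb E_x\max_ag_\theta=\mathbb E_x\Delta/2$.

Let $\mathcal F=\{1/2+g_\theta\}$, with Bernoulli outcomes.

**Step 2: one run can favor only a few models.** Include the algorithm's randomness in its history. Let $p_t$ be its policy in round $t$, and let $m=\sum_tp_t$. Define
$$G_\theta=\langle m,v_\theta\rangle_\Delta,\qquad I_\theta=\|g_\theta\|_{N\mu+m}^2 .$$
Under model $\theta$, the regret is the expectation of the nonnegative quantity $T\mathbb E_x\Delta/2-G_\theta$. By (6), $I_\theta\le L/64+\langle m,u_\theta\rangle_{\Delta^2}$. Since $\sum_am(x,a)^2\le T^2$, Bessel's inequality gives
$$\sum_\theta G_\theta^2\le(T\mathbb E_x\Delta)^2,\qquad\sum_\theta\langle m,u_\theta\rangle_{\Delta^2}^2\le(KL/64)^2 .$$
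Hence on every run, at most $16+K^2$ of the events
$$E_\theta=\{G_\theta\ge T\mathbb E_x\Delta/4\}\cup\{I_\theta>L/32\}$$
occur. Let $\mathbb P_0$ be the law of the run when all means are $1/2$. Some $\theta$ then satisfies $\mathbb P_0(E_\theta)\le10K^2e^{-L}\le e^{-L/2}$.

**Step 3: change of measure.** Stop the run just before the first round $t$ with $\|g_\theta\|_{N\mu+p_1+\dots+p_t}^2>L/32$, if there is one. The stopped history determines $E_\theta$. The divergence of $\mathrm{Ber}(1/2+g)$ from $\mathrm{Ber}(1/2)$ is at most $4g^2$. By the chain rule, the Kullback–Leibler divergence of the stopped law under $\mathbb P_\theta$ from that under $\mathbb P_0$ is at most $L/8$. Data processing gives
$$\mathbb P_\theta(E_\theta)\le\frac{L/8+\ln2}{L/2}\le\frac12 .$$
Therefore $R(T)\ge T\mathbb E_x\Delta/8=\sqrt{K_\mu(N)TL}/64$. ∎

### A.4 Random-Feedback Probing (Theorem 4)

We have $B\ge1000KNTL$ and $1\le\rho\le B/2$. The evaluator makes at most $B^9$ calls, so the total is at most $Q$.

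**Step 1: the probes detect large slack.** We show that, with probability at least $1-3B^{-5}$, every iteration satisfies
$$\big|\|g\|_j^2-\|g\|_{w_j}^2\big|\le1/B\quad\text{for all }g\in\mathcal F-f_1,\qquad\operatorname{sl}(w_j)\le V_j(g_j)+2.\tag{7}$$

Given the past, $\|g\|_j^2$ is an average of $M$ independent variables in $[0,KN]$. By Hoeffding's inequality and a union bound, the first statement fails with probability at most $2B^6e^{L-2B}\le B^{-5}$.

Given the virtual contexts, $X(g)$ is a centered Gaussian with variance $\|g\|_j^2$. Put $L'=L+14\ln B$. Except with probability $B^9e^{L-L'}=B^{-5}$, all probes satisfy
$$X(g)\le\sqrt{2L'}\,\|g\|_j\quad\text{for all }g\in\mathcal F-f_1.\tag{8}$$

Let $g^\circ$ maximize $\|g\|_j^2-2\|g\|_{\mathcal D}^2$. Call the maximum $\hat s$, and put $\nu=\|g^\circ\|_j\le\sqrt{KN}$. Since $\operatorname{sl}(w_j)\le\hat s+1/B$, it suffices to show $\hat s\le V_j(g_j)+1$. This is clear if $\nu<1$.

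Otherwise choose the grid value $\beta\in[\nu,2\nu)$. A standard Gaussian exceeds $z\ge1$ with probability at least $e^{-z^2}/4$. So, except with probability $e^{-B/4}\le B^{-11}$, some probe at this $\beta$ has $X(g^\circ)\ge\nu\sqrt{\ln B}$. Its answer $g$ satisfies
$$\alpha X(g)-2\|g\|_{\mathcal D}^2\ \ge\ 3\nu^2-\nu^2-2\|g^\circ\|_{\mathcal D}^2\ =\ \nu^2+\hat s .$$
On the other hand, (8) gives
$$\alpha X(g)\le6\nu\sqrt{2L'/\ln B}\;\|g\|_j\le\nu^2+\rho\|g\|_j^2 .$$
Thus $V_j(g_j)\ge\hat s$. A union bound over $j$ proves (7). Assume (7) in the next two steps.

**Step 2: a feasible comparator.** Let $y=\max\{1,Y/L\}$ and $w^\circ=N\mu/(\rho y)$. By the definition of $Y$,
$$\rho\|g\|_{w^\circ}^2\le2\|g\|_{\mathcal D}^2+L\quad\text{for all }g\in\mathcal F-f_1 .$$
If $w_j$ is rejected, then $\rho\|g_j\|_{w_j}^2>2\|g_j\|_{\mathcal D}^2+2L-1/2$. Hence
$$\|g_j\|_{w_j}^2-\|g_j\|_{w^\circ}^2\ge\frac1{2\rho}\ge\frac1B.\tag{9}$$

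**Step 3: progress at every context.** Fix $x$. The iterates $w_j(x,\cdot)$ perform projected subgradient descent on $[0,N]^K$. The convex loss $\phi_j(v)$ is $\sum_av_ag_j(x,a)^2$ on rejection and $\kappa(v)$ on acceptance. All the subgradients used have norm at most $K^{3/2}$. Telescoping the squared distances to $w^\circ(x,\cdot)$ gives
$$\sum_{j\le B^6}\big[\phi_j(w_j(x,\cdot))-\phi_j(w^\circ(x,\cdot))\big]\le\frac{KN^2}{2h}+\frac{hK^3B^6}2=NK^2B^3<B^5 .$$
Average over $x$, subtract $1/B$ from each term, and use (9) to drop the rejected terms. We obtain
$$\sum_{j\text{ accepted}}\big[\bar\kappa(w_j)-\bar\kappa(w^\circ)-1/B\big]<0 .$$
So some iterate is accepted. Both $\bar\kappa$ and the slack are convex, and $\bar\kappa(w^\circ)\ge1/(N+1)\ge1/B$. The output therefore satisfies
$$\bar\kappa(w)\le2\bar\kappa(w^\circ)\le2yK_\mu(N/\rho),\qquad\operatorname{sl}(w)\le2L+2 .$$

**Step 4: conclusion.** When (7) fails, we still have $\bar\kappa(w)\le K$ and $\operatorname{sl}(w)\le KN$. Lemma 2 gives $\mathbb Ey\le8$. Hence $\mathbb E\bar\kappa(w)\le CK_\mu(N/\rho)$ and $\operatorname{rms}(\operatorname{sl}(w))\le CL$. Finally $\rho\le C\max\{1,L/\ln Q\}$, so $K_\mu(N/\rho)\le CK_\mu(N_Q)$ by Lemma 1(a). Apply Theorem 1. ∎

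### A.5 Computational Lower Bound (Theorem 5)

Set
$$\ell=\ln(64Q),\qquad r=\Big\lfloor\frac L{80\Lambda}\Big\rfloor,\qquad n=T+\frac{N\ell}r,\qquad s^2=\frac\ell{100\,n},\qquad\Delta^2=\frac{Kr}{60000\,n}.$$
Choose the constant in the theorem so that $r\ge600\ell$. Together with $T\ge Kr$, this gives
$$s<\Delta,\qquad\Delta^2\le\frac1{60000},\qquad s^2(N+T)\le\frac r{100},\qquad\frac{6\Delta^2}K=\frac{s^2r}{100\,\ell},\qquad\frac{32T\Delta^2}K+\ell\le\frac r6.\tag{10}$$
Let $\mathcal Z=\mathcal X\times[K]$, and call its elements *points*.

**Step 1: the decoys.** Embed $\mathcal Z$ in a field of characteristic two with fewer than $2|\mathcal Z|$ elements. Each polynomial of degree less than $2r$ gives a sign function on $\mathcal Z$, through the first bit of its values. Let $\mathcal H$ be this family. It is closed under negation and has at most $(2|\mathcal Z|)^{2r}$ members. A uniform polynomial gives $2r$-wise independent uniform signs.

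For $b\in\mathbb R^{\mathcal Z}$, let $b^{>r}$ be $b$ with its $r$ largest absolute entries removed. Expand the $2r$-th moment. All terms that survive the expectation are nonnegative, and we keep those with $r$ distinct squares:
$$\mathbb E_\sigma\Big(\sum_zb_z\sigma_z\Big)^{2r}\ge\frac{(2r)!}{2^rr!}\sum_{z_1,\dots,z_r\text{ distinct}}b_{z_1}^2\cdots b_{z_r}^2\ge\Big(\frac re\Big)^r\|b^{>r}\|_2^{2r}.$$
Therefore every $b$ satisfies
$$\max_{\sigma\in\mathcal H}\sum_zb_z\sigma_z\ge0.6\sqrt r\,\|b^{>r}\|_2.\tag{11}$$

A *decoy* is a function $1/2+g$, where $g$ takes values in $\{\pm s,\pm\Delta,\pm1/4\}$ and differs from some $s\sigma$, $\sigma\in\mathcal H$, at no more than $17r$ points. The set $\mathcal G$ of decoys is fixed and may be revealed to the algorithm. Its size satisfies
$$|\mathcal G|+1\le(2|\mathcal Z|)^{2r}(7|\mathcal Z|)^{17r}+1\le(7|\mathcal Z|)^{20r}\le e^{80r\Lambda}\le e^L .$$

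**Step 2: the true model.** Independently for each context $x$, choose a uniform *blocked action* $u(x)$, and write $z_x=(x,u(x))$. Set $|g^*(z_x)|=1/4$ with probability $32\Delta^2$, and $|g^*(z_x)|=\Delta$ otherwise. At all other points set $|g^*|=s$. Give all points independent uniform signs.

Let $f^*=1/2+g^*$ and $\mathcal F=\mathcal G\cup\{f^*\}$, with the decoys first in a fixed order. Outcomes are Bernoulli, and $\mu(\cdot|x)$ is uniform on $[K]\setminus\{u(x)\}$.

With probability at least $1/2$, the $N+T$ logged and online contexts are distinct. They are independent of $g^*$. Fix such contexts, and fix the algorithm's randomness, including its virtual contexts.

In the *ideal run*, every call is answered by minimizing over $\mathcal G$. These answers add no information about $g^*$. The likelihood of a history factorizes over contexts. Each observed point $z$, with outcome $y$, contributes $1/2+(2y-1)g^*(z)$. A logged point also contributes a factor proportional to $\mathbf 1\{a_i\ne u(x_i)\}$. Averaged over the sign, each outcome factor equals $1/2$. So, given any ideal history, the following hold.

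- **(P1)** Different contexts are independent. The action $u(x)$ is uniform on $[K]$, or on $[K]\setminus\{a_i\}$ if $x$ is the logged context $x_i$. Given $u(x)$, the magnitude at $z_x$ has its prior law.
- **(P2)** Given all blocked actions and magnitudes, the signs are independent. They are fair at unobserved points. At an observed point $z$, the two signs have probabilities $1/2\pm|g^*(z)|$.

**Step 3: no call is likely to expose the truth.**

**Lemma 3.** *Fix an ideal history and a call. The conditional probability that $f^*$ has strictly smaller loss than every decoy is at most $4e^{-\ell}$.*

**Proof.** Merge the losses at each point $z$ into one convex function $\psi_z$, which is zero if $z$ does not occur. Define $\varphi_z(v)=c_z-\psi_z(1/2+v)$, choosing $c_z$ and $b_z$ so that $\varphi_z(\pm s)=\pm b_zs$. By concavity, $\varphi_z(v)\le b_zv$ whenever $|v|\ge s$.

Let $\mathcal C$ be a set of at most $17r$ points. Consider the decoy that copies $g^*$ on $\mathcal C$ and uses $s\sigma$ elsewhere. The loss of $f^*$ minus the loss of this decoy is at least $\sum_{z\notin\mathcal C}b_z(s\sigma_z-g^*(z))$. It thus suffices to find $\mathcal C$ with
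$$\sum_{z\notin\mathcal C}b_zg^*(z)\le s\max_{\sigma\in\mathcal H}\sum_{z\notin\mathcal C}b_z\sigma_z.\tag{12}$$

Call the $16r$ points with largest $|b_z|$ the *head*, and the remaining points the *tail*. Let $\beta$ be the Euclidean norm of $b$ on the tail. If $\beta=0$, copy no tail points and skip parts (ii) and (iii).

*(i) The head.* Copy every head point with $b_zg^*(z)>0$. The uncopied head points contribute at most zero to the left side of (12). By (P2), given the blocked actions and magnitudes, each head point is independently left uncopied with probability at least $1/4$. By Chernoff's bound, at least $2r$ are uncopied, except with probability $e^{-r/2}$.

*(ii) Unblocked tail points.* Copy none of them. Given the blocked actions and magnitudes, their sum of $b_zg^*(z)$ has mean at most $2s^2\sqrt{N+T}\,\beta$, by (P2) and Cauchy–Schwarz. By (10), this is at most $0.2\,s\beta\sqrt r$. By Hoeffding's inequality, except with probability $e^{-\ell}$, the sum exceeds its mean by at most $s\beta\sqrt{2\ell}\le0.1\,s\beta\sqrt r$.

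*(iii) Blocked tail points.* Call $z_x$ a *favorable spike* if it is a tail point that has been observed online, $|g^*(z_x)|=1/4$, and $b_{z_x}g^*(z_x)>0$. Put $W_x=b_{z_x}g^*(z_x)$ if $z_x$ is a tail point other than a favorable spike, and put $W_x=0$ otherwise. These variables are independent by (P1).

We claim that $\mathbb EW_x\le0$. The point $z_x$ is never a logged point. Given $z_x=z$ with $z$ unobserved or in the head, $W_x$ has mean zero. Now suppose $z$ is a tail point observed online. Magnitude $\Delta$ contributes at most $2\Delta^2|b_z|$ to the mean. Magnitude $1/4$ has probability $32\Delta^2$. It contributes only when its sign is unfavorable, which has conditional probability at least $1/4$. Hence
$$\mathbb E[W_x\mid z_x=z]\le|b_z|\Big(2\Delta^2-32\Delta^2\cdot\tfrac14\cdot\tfrac14\Big)=0 .$$

Each action is blocked with conditional probability at most $2/K$, and the magnitude at a blocked point has second moment at most $3\Delta^2$. With $\theta=s\beta\sqrt r/(10\ell)$, (10) gives
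$$\sum_x\mathbb EW_x^2\le\frac{6\Delta^2\beta^2}K=\ell\theta^2 .$$

Copy the favorable spikes and all $z_x$ with $W_x>\theta$. Their number is a sum of independent indicators, with mean at most $32T\Delta^2/K+\ell\le r/6$. By Chernoff's bound it is at most $r$, except with probability $2^{-r}$.

The uncopied blocked tail points contribute $\sum_xW_x'$, where $W_x'=W_x\mathbf 1\{W_x\le\theta\}$. We have $W_x'\le\theta$ and $\mathbb EW_x'\le0$. Since $e^v\le1+v+v^2$ for $v\le1$, we get $\mathbb E\exp(\sum_xW_x'/\theta)\le e^\ell$. Thus, except with probability $e^{-\ell}$,
$$\sum_xW_x'\le2\ell\theta=0.2\,s\beta\sqrt r .$$

*(iv) Comparison.* The total failure probability is at most $e^{-r/2}+2^{-r}+2e^{-\ell}\le4e^{-\ell}$. Outside these failures, $|\mathcal C|\le17r$, and the left side of (12) is at most $0.5\,s\beta\sqrt r$.

Restrict $b$ to the uncopied points and remove its $r$ largest entries, which we may take from the head. At least $r$ head entries remain. At most $r$ tail entries were copied, and each is no larger in absolute value than any head entry. The remaining vector therefore has norm at least $\beta$. By (11), the right side of (12) is at least $0.6\,s\beta\sqrt r$. ∎

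**Step 4: regret.** The real oracle agrees with the ideal one unless $f^*$ beats every decoy strictly. By Lemma 3 and a union bound over the first $Q$ calls, the real and ideal runs can be coupled to agree with probability at least $1-4Qe^{-\ell}=15/16$.

In the ideal run, each online context is new. Its blocked action and values thus have their prior law, independently of $a_t$. With probability $(1-1/K)/4\ge1/8$,
$$u(x_t)\ne a_t,\qquad g^*(x_t,u(x_t))>0,\qquad g^*(x_t,a_t)<0 .$$
Such a round costs at least $\Delta$. In the real run, the expected number of these rounds is at least $T/8-T/16=T/16$. Including the probability that the contexts are distinct, the regret averaged over the construction is at least $T\Delta/32$. Some fixed instance attains this average.

Finally, $r\ge L/(160\Lambda)$ and $\ell\le7\ln Q$, so $n\le C\Lambda(T+N_Q)$. Hence
$$\Delta\ge\frac c\Lambda\sqrt{\frac{KL}{T+N_Q}},$$
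which proves the theorem. ∎
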